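# Informative Ergodic Inputs and the Universality of the Nearest Neighbor Algorithm

Claude

*Autonomous unpublished manuscript*

***Abstract*—An unknown system is driven by a stationary ergodic input having a marginal density, and the regression function of the output on the current input is to be recovered. Apart from integrability, the only assumption on the system is that input and output are jointly stationary and ergodic. We call the input informative if some estimate, possibly designed for this input, is consistent for all systems with binary output. We show that, for every informative input, the ordinary nearest neighbor estimate is consistent for all systems, with the number of neighbors chosen from the input law alone. The analogous statement holds for almost sure consistency. We then characterize informative inputs by the absence of a certain infinite tree. The criterion involves only memoryless noise-free systems and depends only on the two-dimensional distributions of the input. The informative input laws do not form a Borel set, and no single estimate serves all of them. The choice of the number of neighbors is not constructive, and no convergence rates are claimed.**

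***Index Terms*—System identification, Hammerstein system, nearest neighbor, nonparametric regression, ergodic process, universal consistency.**

## I. Introduction

Nonparametric identification of block-oriented systems rests on estimating a regression function from dependent data [8]. Greblicki and Pawlak [7] showed that the nearest neighbor estimate recovers the nonlinearity of a Hammerstein system excited by white noise, whatever the input density. They pointed out that such data need not be strongly mixing, and that regression functions also determine Hammerstein approximations of more general systems. Dependent inputs were left for future work.

In identification the input is often known, or even designed, while the system is not. It is therefore natural to put all assumptions on the input. Which inputs allow the regression function of *every* system to be recovered? For which of them is the nearest neighbor algorithm enough? This paper answers both questions for stationary ergodic inputs with a marginal density.

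For independent input-output pairs, universal consistency of the nearest neighbor estimate is due to Stone [21], see also [5], [9]. The extensions in [2], [23] assume mixing of the observed data, while [15] assumes that outputs are conditionally independent given inputs. Both assumptions restrict the system. Under ergodicity alone, Nobel [17] proved that no universally consistent estimate exists. Consistency can be restored by a known Lipschitz constant [24], a known bound on the variation [16], or a smoothing sequence depending on the joint law of the data [20]. Each of these again requires knowledge of the system.

The closest work in spirit is that of Hanneke [10], who characterized the input processes under which every memoryless relation can be learned. All stationary inputs qualify. In [11] he allowed arbitrarily dependent outputs, the goal being an average on-line loss no greater than that of any fixed function. That goal does not require recovering the regression function, and it too is attainable for every stationary input. In our problem some inputs, including a sinusoid, defeat every algorithm.

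Call an input *informative* if some estimate is consistent in probability for all jointly ergodic binary outputs. We prove the following.

1. For an informative input, the nearest neighbor estimate is consistent for all jointly ergodic integrable outputs, provided that $n/k_n$ tends to infinity slowly enough, at a speed determined by the input law. The same holds with almost sure convergence in both the hypothesis and the conclusion (Theorem 1).
2. An input is informative if and only if it has no $\delta$-tree, an object defined by its two-dimensional distributions (Theorem 2). In particular, every nondegenerate scalar ergodic Gaussian input is informative.
3. The informative input laws do not form a Borel set (Theorem 3). Hence no limit or summability condition on mixing coefficients can replace the criterion.
4. No single estimate is consistent for all informative inputs (Theorem 4). Thus the dependence on the input law in Theorem 1 cannot be removed.

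We use several known ideas. Working with all stationary couplings of a given process goes back to Furstenberg [6]. Topological criteria for consistent testing appear in [4] and, for ergodic processes, in [19]. Our pathwise compactness argument follows the pattern of semi-uniform ergodic theorems [22]. Derivation procedures for Baire class one functions are treated in [13], and infinite trees serve as obstructions to learning in [3].

Section II states the problem and Section III introduces the algorithms. Sections IV and V contain the two main theorems. Negative results are given in Section VI. Auxiliary lemmas are collected in the appendices.

## II. Nonparametric Identification Problem

The input $\{U_t;t\in\mathbb Z\}$ is a stationary ergodic process in $\mathbb R^d$. Its marginal distribution $\mu$ has a density, which can be of any form. An *output* is a real process $\{Y_t\}$ such that $\{(U_t,Y_t)\}$ is stationary and ergodic and $E|Y_0|<\infty$. These assumptions hold throughout. We wish to recover

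$$m(u)=E\{Y_0\mid U_0=u\}$$

from $(U_1,Y_1),\ldots,(U_n,Y_n)$. The norm of $L_p(\mu)$ is denoted by $\|\cdot\|_p$.

An example is the Hammerstein system

$$Y_t=\sum_{j=0}^\infty\lambda_jg(U_{t-j})+\varepsilon_t,$$

where $\lambda_0=1$, $\sum|\lambda_j|<\infty$, $Eg(U_0)=0$, and the integrable disturbance is jointly ergodic with the input and satisfies $E\{\varepsilon_0\mid U_0\}=0$. Here

$$m(u)=g(u)+\sum_{j=1}^\infty\lambda_jE\{g(U_{-j})\mid U_0=u\}.\tag{1}$$

This is the integral equation proposed in [7] for dependent inputs. For pairwise independent inputs it reduces to $m=g$. In what follows no such structure is assumed.

An *estimate* is a sequence $m_n$ of Borel functions of $u$ and of the first $n$ observations. It may depend on the law of the input, but not on the system.

*Definition 1:* The input is *informative* if there is an estimate such that $\|m_n-m\|_1\to0$ in probability for every output with values in $\{-1,1\}$. It is *strongly informative* if there is an estimate for which this convergence is almost sure.

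## III. Identification Algorithms

### A. Nearest Neighbor Estimate

Order the observations by the distance of $U_t$ from $u$, breaking ties by the time index. Let $Y_{[1]},\ldots,Y_{[n]}$ be the outputs in this order. The estimate is

$$\widehat m_n(u)=\frac1{k_n}\sum_{i=1}^{k_n}Y_{[i]}.\tag{2}$$

### B. Orthogonal Series Estimate

The second algorithm is a tool for the proofs. Fix any orthonormal basis $e_1,e_2,\ldots$ of $L_2(\mu)$ consisting of bounded Borel functions, and write $[K]=\{1,\ldots,K\}$. For integers $K_n\to\infty$ and a finite set $I$ of indices, put

$$\widehat c_{i,n}=\frac1n\sum_{t=1}^nY_te_i(U_t),\qquad \widetilde m_n=\sum_{i\le K_n}\widehat c_{i,n}e_i,\qquad H(I,n)=\sum_{i\in I}\widehat c_{i,n}^{\,2}.\tag{3}$$

We study these quantities for $|Y_t|\le1$. Let $T$ be the shift on $(\mathbb R^d\times[-1,1])^{\mathbb Z}$. Let $\mathcal J$ be the set of all stationary laws on this space, ergodic or not, whose input marginal is the given one. Since the input is ergodic, almost all ergodic components of any $Q\in\mathcal J$ belong to $\mathcal J$. By Lemma 1 in Appendix A, $\mathcal J$ is weakly compact and

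$$h(I,n;Q)=E_QH(I,n)$$

is continuous in $Q$.

Let $c_i$ be the conditional mean of $Y_0e_i(U_0)$ given the invariant $\sigma$-field, and set

$$h(I;Q)=\sum_{i\in I}E_Qc_i^2,\qquad h(Q)=\sum_{i=1}^\infty E_Qc_i^2 .$$

For ergodic $Q$ we have $h(Q)=\|m\|_2^2$. In general $h(Q)$ is the average of this quantity over the ergodic components, so $h(Q)\le1$.

We need three elementary facts. The ergodic theorem and Jensen's inequality give

$$h(I;Q)=\lim_nh(I,n;Q)=\inf_nh(I,n;Q).\tag{4}$$

For fixed $L$, the coefficient $\widehat c_{i,n}$ differs from $n^{-1}\sum_{t=1}^n\widehat c_{i,L}\circ T^t$ by $O(1/n)$, uniformly over all paths. Hence, by convexity,

$$H(I,n)\le\frac1n\sum_{t=1}^nH(I,L)\circ T^t+\frac{C(I,L)}n.\tag{5}$$

Finally, let $\Gamma_{K,n}$ be the largest eigenvalue of the matrix $\big(n^{-1}\sum_{t=1}^ne_i(U_t)e_j(U_t)\big)_{i,j\le K}$. Since $|Y_t|\le1$,

$$H([K],n)\le\Gamma_{K,n}.\tag{6}$$

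For fixed $K$, the variables $\Gamma_{K,n}$ are uniformly bounded and tend to one almost surely.

A sequence $K_n\to\infty$ is called *admissible* for $Q$ if

$$\limsup_nh([K_n],n;Q)\le h(Q).\tag{7}$$

Every smaller sequence tending to infinity is then admissible as well. Condition (7) is equivalent to

$$h(I_j,n_j;Q)\to0\quad\text{whenever } n_j\to\infty,\ I_j\subset[K_{n_j}],\ \min I_j\to\infty.\tag{8}$$

Indeed, (4) and (7) give $\limsup_jh(I_j,n_j;Q)\le h(Q)-h([K];Q)$ for every $K$. Conversely, if (7) fails, then by (4) we can choose $n_j\uparrow\infty$ so that (8) fails with $I_j=[K_{n_j}]\setminus[j]$.

If $Q$ is ergodic and $K_n$ is admissible for $Q$, then

$$E_Q\|\widetilde m_n-m\|_2^2=h([K_n],n;Q)-2h([K_n];Q)+h(Q)\to0.\tag{9}$$

## IV. Convergence

*Theorem 1:* Let the input be informative. There is a sequence $q_n\to\infty$, depending only on the law of the input, with the following property. If

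$$k_n\ge\frac n{q_n}\quad\text{and}\quad\frac{k_n}n\to0,\tag{10}$$

then, for every $1\le p<\infty$ and every output with $E|Y_0|^p<\infty$,

$$\|\widehat m_n-m\|_p\to0\quad\text{in probability}.$$

If the input is strongly informative, $q_n$ can be chosen so that the convergence is almost sure.

*Proof:* By Lemma 5 in Appendix B, it suffices to find one sequence $K_n\to\infty$ such that $\|\widetilde m_n-m\|_2\to0$, in the appropriate sense, for all outputs bounded by one.

*Step 1: Convergence in probability.* Let $m_n$ be an estimate as in Definition 1. After truncation we may assume that $|m_n|\le1$. Define

$$G_n=\sum_{s\in\{-1,1\}^n}\big\|m_n\big(\cdot\,;(U_1,s_1),\ldots,(U_n,s_n)\big)\big\|_2^2\ \prod_{t=1}^n\frac{1+s_tY_t}2 .$$

Then $0\le G_n\le1$, and $E_QG_n$ is continuous on $\mathcal J$ by Lemma 1.

Let $Q$ be ergodic. Put $Y'_t=\operatorname{sgn}(Y_t-V_t)$, where the $V_t$ are independent, uniform on $[-1,1]$, and independent of the data. The product of an ergodic process and an iid process is ergodic. Thus $\{Y_t'\}$ is a binary output, and its regression function is again $m$. Moreover, $G_n$ is the conditional mean, given the original data, of $\|m_n\|_2^2$ computed from this binary output. Hence

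$$E_QG_n\to h(Q).\tag{11}$$

By the ergodic decomposition and bounded convergence, (11) holds for all $Q\in\mathcal J$. Lemma 3 now gives a sequence admissible for all $Q\in\mathcal J$, and (9) applies.

*Step 2: Almost sure convergence.* Suppose that $m_n$ is strongly consistent. By Fubini's theorem and bounded convergence, $G_n\to h(Q)$ almost surely under each ergodic $Q\in\mathcal J$. Put $G_K^*=\sup_{s\ge K}G_s$ and

$$X_{K,n}=\sup_{y}\Big[H([K],n)-\frac1n\sum_{t=1}^nG_K^*\circ T^t\Big]^+ ,$$

where the supremum is over all output paths $y\in[-1,1]^{\mathbb Z}$. This is a function of the input only. It is universally measurable, being the supremum of a Borel function over one of its variables.

We claim that $X_{K,n}\to0$ almost surely for each $K$. Fix an input path for which Lemma 1(ii) holds for all the functions $H([K],L)$ and $G_s$, and take any output paths $y^{(n)}$. Every subsequence has a further subsequence along which the empirical laws converge to some $Q\in\mathcal J$. Along it, (5) gives

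$$\limsup H([K],n)\le\inf_Lh([K],L;Q)\le h(Q),$$

whereas (11) gives

$$\liminf\frac1n\sum_{t=1}^nG_K^*\circ T^t\ge\sup_{s\ge K}E_QG_s\ge h(Q).$$

This proves the claim.

By Lemma 2, choose $K_n\to\infty$ with $X_{K_n,n}\to0$ almost surely. Under an ergodic $Q\in\mathcal J$, the ergodic theorem then yields, for every $K$,

$$\limsup_n\|\widetilde m_n\|_2^2\le E_QG_K^*\quad\text{almost surely}.$$

The right side tends to $\|m\|_2^2$ as $K\to\infty$. Each coefficient of $\widetilde m_n$ converges almost surely to that of $m$. Together these facts give $\|\widetilde m_n-m\|_2\to0$ almost surely. ■

*Remark 1:* The hypothesis of the second assertion holds for white noise. Let the output be binary, and let $\mathsf I$ denote mutual information. By independence, stationarity and the chain rule,

$$N\,\mathsf I\big(U_0;U_{-\infty}^{-1},Y_{-L}^{L}\big)\le\mathsf I\big(U_1^N;Y_{1-L}^{N+L}\mid U_{-\infty}^0\big)\le(N+2L)\log2 .$$

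Divide by $N$, let $N\to\infty$, and then let $L\to\infty$. The information stays finite, so $U_t$ has a conditional density $f_t$ with respect to $\mu$, given the earlier inputs and all outputs. By the vector-valued ergodic theorem [14], $n^{-1}\sum Y_tf_t\to m$ in $L_1(\mu)$ almost surely.

Take nested partitions that generate the Borel sets, the $n$-th having at most $\sqrt n$ cells. On a cell $C$, estimate $m$ by $\sum_tY_t\mathbb 1(U_t\in C)/(n\mu(C))$. The $L_1$ distance from this estimate to the cell averages of $n^{-1}\sum Y_tf_t$ is the maximum of at most $2^{\sqrt n}$ averages of bounded martingale differences. By Azuma's inequality it tends to zero almost surely.

## V. Informative Inputs

Let $\chi:\mathbb R^d\to[-1,1]$ be a Borel function, and let $Q_\chi\in\mathcal J$ be the law of the memoryless system $Y_t=\chi(U_t)$. Put

$$R(I,n;\chi)=h(I,n;Q_\chi)=\sum_{i\in I}E\Big(\frac1n\sum_{t=1}^n\chi(U_t)e_i(U_t)\Big)^2.\tag{12}$$

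This is the energy that $\chi$ appears to have in the band $I$ after $n$ observations.

*Definition 2:* Let $\delta>0$. A *$\delta$-tree* assigns a finite set of indices $I_v$ to every finite sequence $v$ of positive integers, including the empty one, so that:

(a) $I_v\cap I_w=\emptyset$ whenever $w$ is a proper initial segment of $v$;

(b) for every $(n_1,\ldots,n_l)$ there is a Borel function $\chi$, $|\chi|\le1$, such that

$$R\big(I_{(n_1,\ldots,n_{j-1})},n_j;\chi\big)>\delta,\qquad j=1,\ldots,l.$$

One may think of a game. Nature names a band, the experimenter replies with a sample size, Nature names a new band, and so on. A $\delta$-tree lets Nature continue forever, always having a characteristic that shows energy above $\delta$ in all the tests made so far.

*Theorem 2:* The input is informative if and only if it has no $\delta$-tree for any $\delta>0$.

*Proof: Step 1: Necessity.* Let the input be informative. By Step 1 of the preceding proof, some $K_n$ is admissible for all $Q\in\mathcal J$. Suppose that a $\delta$-tree exists. Choose $n_1<n_2<\cdots$ successively so that

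$$I_j:=I_{(n_1,\ldots,n_{j-1})}\subset[K_{n_j}].$$

These sets are nonempty and disjoint, so $\min I_j\to\infty$. Let $\chi_l$ satisfy (b) for $(n_1,\ldots,n_l)$, and let $Q$ be a limit point of $Q_{\chi_l}$. By continuity, $h(I_j,n_j;Q)\ge\delta$ for all $j$. This contradicts (8).

*Step 2: Limits of memoryless systems.* From now on assume that no $\delta$-tree exists. Let $\mathcal M$ be the closure in $\mathcal J$ of the set of all $Q_\chi$. We show that $h$ is a pointwise limit of continuous functions on $\mathcal M$.

If it is not, Lemma 4 gives a nonempty closed $\mathcal C\subset\mathcal M$ and numbers $a<b$ such that both $\{h<a\}$ and $\{h>b\}$ are dense in $\mathcal C$. We construct bands $I_v$ and nonempty relatively open sets $O_v\subset\mathcal C$, starting with $O_\emptyset=\mathcal C$.

Given $O_v$, take $K$ larger than all indices used at the proper initial segments of $v$. By (4), $h([K];\cdot)$ is upper semicontinuous. The set $O_v\cap\{h([K];\cdot)<a\}$ is therefore relatively open, and it is nonempty because $h([K];\cdot)\le h$. Hence it contains some $Q$ with $h(Q)>b$. Choose $K'$ with $h([K'];Q)>b$, and set $I_v=[K']\setminus[K]$. By (4),

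$$h(I_v,n;Q)\ge h(I_v;Q)>b-a\quad\text{for all }n.$$

Thus every set $O_{(v,n)}=O_v\cap\{h(I_v,n;\cdot)>b-a\}$ is nonempty and relatively open, and the construction continues.

The $l$ strict inequalities imposed on $O_{(n_1,\ldots,n_l)}$ define an open subset of $\mathcal J$ that meets $\mathcal M$. They are therefore satisfied by some $Q_\chi$. We have built a $(b-a)$-tree, which is a contradiction.

By Lemma 3, there is a sequence $K_n$ admissible for all laws in $\mathcal M$.

*Step 3: Slowing down the sequence.* Let $\tau_M$ denote truncation to $[-M,M]$, and put

$$\mathcal X_K=\Big\{\tau_1\Big(\sum_{i\le K}\alpha_ie_i\Big):\ \sum_i\alpha_i^2\le2\Big\}.$$

This class is totally bounded in the supremum norm. Let $H_\chi^{s}(I,L)$ denote $H(I,L)$ computed from the pairs $(U_t,\chi(U_t))$, $s<t\le s+L$. By the ergodic theorem and total boundedness, $n^{-1}\sum_{s=1}^nH^s_\chi(I,L)$ converges to $R(I,L;\chi)$ uniformly over $\mathcal X_K$, almost surely and boundedly. By Lemma 2 we may therefore decrease $K_n$ so that

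$$E\{\Gamma_{K_n,n}\mathbb 1(\Gamma_{K_n,n}>2)\}\to0\tag{13}$$

and, for every fixed $I$ and $L$,

$$E\sup_{\chi\in\mathcal X_{K_n}}\Big|\frac1n\sum_{s=1}^nH_\chi^s(I,L)-R(I,L;\chi)\Big|\to0.\tag{14}$$

Both requirements concern the input only.

*Step 4: Passage to all systems.* We claim that this $K_n$ is admissible for every $Q\in\mathcal J$. In view of (9), this will complete the proof.

Suppose that (8) fails for some $Q$. There are then $\delta>0$, $n_j\to\infty$ and $I_j\subset[K_{n_j}]$ such that $\min I_j\to\infty$ and $h(I_j,n_j;Q)\ge\delta$. Expectations below are taken under $Q$. Define the random functions

$$\varphi_j=\mathbb 1(\Gamma_{K_{n_j},n_j}\le2)\sum_{i\in I_j}\widehat c_{i,n_j}e_i.$$

By (6) and (13),

$$\|\varphi_j\|_2^2\le2,\qquad\frac1{n_j}\sum_{t=1}^{n_j}\varphi_j^2(U_t)\le4,\qquad E\frac1{n_j}\sum_{t=1}^{n_j}Y_t\varphi_j(U_t)\ge\delta-o(1).\tag{15}$$

Write $\varphi_j[\omega]$ for the function computed from the path $\omega$, and put

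$$Z_j(\omega)=\frac1{n_j}\sum_{t=1}^{n_j}\varphi_j[T^{-t}\omega]\big(U_0(\omega)\big).$$

For integers $M\ge1$, define $Z_j^M$ in the same way from $\tau_M(\varphi_j)$. By stationarity, for every $V\in L_2(Q)$,

$$EZ_jV=E\frac1{n_j}\sum_{t=1}^{n_j}\varphi_j(U_t)\,V\circ T^t.\tag{16}$$

Stationarity, Jensen's inequality and (15) also give

$$EZ_j^2\le4,\qquad E(Z_j^M)^2\le4,\qquad E|Z_j-Z_j^M|\le4/M.$$

Pass to a subsequence along which $Z_j\to W$ and $Z_j^M\to W^M$ weakly in $L_2(Q)$, for every $M$. By (15) and (16), $EWY_0\ge\delta$, so $W\ne0$. The $W^M$ are bounded in $L_2(Q)$ and $E|W-W^M|\le4/M$. Hence $W^M\to W$ weakly, and we can fix $M$ such that

$$EWW^M>0.\tag{17}$$

The random function $\chi_l=\tau_1(\varphi_l/M)$ belongs to $\mathcal X_{K_{n_l}}$. Let $\pi_l$ be the distribution of the random point $Q_{\chi_l}$ of the compact set $\mathcal M$. Passing to a further subsequence, assume that $\pi_l\to\pi$ weakly.

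Fix $j$ and let $l\to\infty$. Put

$$\psi_l[\omega]=\frac1{n_l}\sum_{s=1}^{n_l}\chi_l[T^{-s}\omega],$$

so that $Z_l^M=M\psi_l(U_0)$. For $1\le t\le n_j$, the functions $\psi_l[T^t\omega]$ and $\psi_l[\omega]$ differ by at most $2n_j/n_l$ everywhere. The function $\varphi_j$ is a combination of the $e_i$, $i\in I_j$, with norm at most $\sqrt2$. Therefore (16) and the Cauchy–Schwarz inequality yield

$$EZ_jZ_l^M=M\,E\frac1{n_j}\sum_{t=1}^{n_j}\varphi_j(U_t)\psi_l(U_t)+o(1)\le M\big(2EH^0_{\psi_l}(I_j,n_j)\big)^{1/2}+o(1).$$

Since $H^0_\chi$ is convex in $\chi$, stationarity and (14) give

$$EH^0_{\psi_l}(I_j,n_j)\le E\frac1{n_l}\sum_{s=1}^{n_l}H^s_{\chi_l}(I_j,n_j)=\int h(I_j,n_j;Q')\,\pi_l(dQ')+o(1).$$

Letting $l\to\infty$, we obtain

$$EZ_jW^M\le M\Big(2\int_{\mathcal M}h(I_j,n_j;Q')\,\pi(dQ')\Big)^{1/2}.$$

Now let $j\to\infty$. The integrand tends to zero by (8), because $K_n$ is admissible on $\mathcal M$. It is uniformly bounded by (6) and (13). Hence $EWW^M\le0$, which contradicts (17). ■

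The quantity (12) is determined by the laws of the pairs $(U_0,U_t)$. This gives a conclusion that is not apparent from Definition 1.

*Corollary 1:* Two stationary ergodic inputs with the same two-dimensional distributions are either both informative or both not informative.

*Corollary 2:* The input is informative if

$$\sigma_n^2=\sup_{|\chi|\le1}\operatorname{var}\Big[\frac1n\sum_{t=1}^n\chi(U_t)\Big]\to0.\tag{18}$$

This holds if the input is strongly mixing, at any rate. It also holds if $(U_0,U_t)$ has a density for every $t\ge1$.

*Proof:* We have

$$R(I,n;\chi)\le\sum_{i\in I}\Big(\int\chi e_i\,d\mu\Big)^2+\sigma_n^2\sum_{i\in I}\|e_i\|_\infty^2.$$

In a $\delta$-tree, choose each $n_j$ so that the last term is below $\delta/2$. Disjointness of the bands and Bessel's inequality give $l\delta/2\le1$ for every $l$, which is impossible.

Under strong mixing, (18) follows from the covariance bound $4\alpha(t)$, where $\alpha(t)$ is the mixing coefficient.

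Suppose next that the pairs have densities and that (18) fails. There are then $n_i\to\infty$ and $\chi_i$ for which the variance in (18) is at least some $\eta>0$. We may assume that $\chi_i\to\chi$ in the weak* topology of $L_\infty(\mu)$. The density of $(U_0,U_t)$ with respect to $\mu\times\mu$ is an $L_1$ limit of finite sums of products. Therefore the covariances of $\chi_i(U_t)$ at all nonzero lags converge to those of $\chi(U_t)$. Averaging over blocks of length $L$, as in (5), gives

$$\eta\le\operatorname{var}\Big[\frac1L\sum_{t=1}^L\chi(U_t)\Big]+\frac1L .$$

The right side tends to zero by ergodicity. ■

*Remark 2:* A nondegenerate scalar ergodic Gaussian process has two-dimensional densities, since a correlation of modulus one at a nonzero lag would make it periodic and nonergodic. Thus, for every such input, even a band-limited one or one with a singular spectrum, (2) with $k_n$ as in (10) recovers the left side of (1). For every pairwise independent ergodic input it recovers the Hammerstein characteristic itself.

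## VI. Examples and Limitations

We begin with the sinusoid $U_t=\cos2\pi(X+\omega t)$, where $X$ is uniform on $[0,1]$ and $\omega$ is irrational. Take the basis consisting of $1$ and $e_i=\sqrt2C_i$, $i\ge1$, where the $C_i$ are the Chebyshev polynomials. For $r>i$ we have $C_re_i=(C_{r+i}+C_{r-i})/\sqrt2$, and the two terms are uncorrelated at all lags. If $(r-i)\omega$ is within $1/(6n)$ of an integer, it follows that

$$R(\{i\},n;C_r)\ge\frac14\Big(\frac1n\sum_{t=1}^n\cos2\pi(r-i)\omega t\Big)^2\ge\frac1{16}.$$

Put $i(\emptyset)=1$. Obtain $i(n_1,\ldots,n_l)$ from $i(n_1,\ldots,n_{l-1})$ by adding a positive integer whose product with $\omega$ is within $2^{-l}/(6\max_{j\le l}n_j)$ of an integer. The bands $\{i(v)\}$ and the characteristics $C_{i(v)}$ form a $1/17$-tree. Hence the sinusoid is not informative, even though its frequency is known.

The next theorem shows that the infinite tree in Theorem 2 cannot be avoided. A *tree on $\mathbb N$* is a nonempty set of finite sequences of positive integers that is closed under taking initial segments. The space of such trees carries the product topology.

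*Theorem 3:* Let $0<\theta<1$. To every tree $\mathcal T$ on $\mathbb N$ one can assign a stationary ergodic input, uniform on $[0,1]$, such that:

(i) its law depends weakly continuously on $\mathcal T$;

(ii) the maximal correlation between $U_0$ and $U_t$ is at most $\theta^2$ for all $t\ne0$;

(iii) it is informative if and only if $\mathcal T$ has no infinite branch.

Consequently, the informative input laws do not form a Borel set in the weak topology.

*Proof: Step 1: Construction.* Let $\mathcal W$ be the set of finite sequences of pairs of positive integers, including the empty sequence. Call its elements nodes, and fix a bijection $\iota:\mathcal W\to\mathbb N$. A node is *active* if the sequence of its first coordinates belongs to $\mathcal T$. Put $p_w=2^{-\iota(w)}$.

For each node $w$, let $\{S_t^w\}$ be a stationary symmetric Markov chain on $\{-1,1\}$ with correlation function $e^{-p_w|t|}$. Let $\{\xi_t^w\}$ be iid signs with mean $\theta$ if $w$ is active and mean zero otherwise. All these processes are independent. Writing $v\preceq w$ when $v$ is an initial segment of $w$, define

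$$B_t^w=\xi_t^w\prod_{v\preceq w}S_t^v,\qquad U_t=\sum_wp_w\frac{1+B_t^w}2 .$$

The input is a function of independent mixing processes and is therefore ergodic. The law of finitely many of its binary digit processes depends on the activity of finitely many nodes, which gives (i).

For finite $A\subset\mathcal W$, let $\partial A$ be the set of nodes that are initial segments of an odd number of members of $A$. Then $\partial(A\triangle A')=\partial A\triangle\partial A'$. The map $\partial$ is injective, because a longest member of a nonempty $A$ belongs to $\partial A$. The Walsh function $e_A$ satisfies

$$e_A(U_t)=\prod_{w\in A}B_t^w=\prod_{w\in A}\xi_t^w\prod_{v\in\partial A}S_t^v .$$

Its mean is zero for $A\neq\emptyset$. Hence $U_t$ is uniform, and we may use $\{e_A\}$ as the basis.

The formula $\rho(D,D')=\sum_{w\in D\triangle D'}p_w$ defines a metric on the subsets of $\mathcal W$ that induces the compact product topology. Put $\theta_A=\theta^{|A|}$ if all members of $A$ are active, and $\theta_A=0$ otherwise. Distinct Walsh functions are uncorrelated at all lags, and

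$$Ee_A(U_0)e_A(U_t)=\theta_A^2e^{-\rho(\partial A,\emptyset)|t|},\qquad t\ne0.$$

This proves (ii). Let $F_n(x)=n^{-2}\sum_{s,t=1}^ne^{-x|s-t|}$. This function decreases in $x$ and tends to zero as $n\to\infty$ for $x>0$. For $\chi=\sum_A\alpha_Ae_A$ we obtain

$$R(I,n;\chi)=\sum_A\alpha_A^2\sum_{A'\in I}\Big[\theta_{A\triangle A'}^2F_n\big(\rho(\partial A,\partial A')\big)+\frac{1-\theta^2_{A\triangle A'}}n\Big].\tag{19}$$

*Step 2: $\mathcal T$ has an infinite branch.* Consider the nodes whose first coordinates follow this branch. Each of them has infinitely many children of the same kind. Let $w(\emptyset)$ be the empty node. Let $w(n_1,\ldots,n_l)$ be such a child of $w(n_1,\ldots,n_{l-1})$ with $p_w\le2^{-l}/\max_{j\le l}n_j$.

Let $I_v$ consist of the single index $\{w(v)\}$. For $v=(n_1,\ldots,n_l)$ take $\chi=e_{\{w(v)\}}$. In the $j$-th test, the distance occurring in (19) is at most $1/n_j$, so $R\ge\theta^4/e$. We have a $\theta^4/3$-tree, and the input is not informative.

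*Step 3: $\mathcal T$ has no infinite branch.* There is then no infinite chain of active nodes. Let $\mathcal D_r$ be the family of all $\partial A$, where $A$ consists of at most $r$ active nodes. A limit of members of $\mathcal D_1$ is a chain of active nodes closed under initial segments. It is finite, and so belongs to $\mathcal D_1$. Thus $\mathcal D_1$ is compact. So is $\mathcal D_r$, the image of $\mathcal D_1^r$ under symmetric difference.

Suppose that a $\delta$-tree exists. Fix $r$ with $\theta^{2r}\le\delta/3$, and enumerate the finite subsets of $\mathcal W$ as $A_1,A_2,\ldots$. We choose $n_j$ successively, writing $I_j=I_{(n_1,\ldots,n_{j-1})}$. Let $\eta_j>0$ be smaller than half of every distance between distinct sets $\partial A$ with $A\in I_j\cup\{A_1,\ldots,A_j\}$. Take $n_j$ so that

$$|I_j|\big(F_{n_j}(\eta_j)+1/n_j\big)\le\delta/3 .$$

Let $E_j$ be the family of those $A$ for which some $A'\in I_j$ satisfies $\rho(\partial A,\partial A')\le\eta_j$ and $\partial A\triangle\partial A'\in\mathcal D_r$. For each $A$, at most one $A'\in I_j$ satisfies the first of these conditions. Hence (19) gives, for $|\chi|\le1$,

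$$R(I_j,n_j;\chi)\le\frac{2\delta}3+\sum_{A\in E_j}\alpha_A^2 .$$

For each $l$, property (b) thus provides weights $\alpha_A^2$, of total mass at most one, that give mass at least $\delta/3$ to each of $E_1,\ldots,E_l$.

Transfer these weights to $\{0,1\}^{\mathbb N}$ by the map $A\mapsto(\mathbb 1(A\in E_j))_j$, and take a weak limit point as $l\to\infty$. In the limit, each coordinate equals one on a set of mass at least $\delta/3$. The support therefore contains a point with infinitely many ones, say at $j_1<j_2<\cdots$. It follows that for every $i$ there is a set $A^{(i)}\in E_{j_1}\cap\cdots\cap E_{j_i}$.

All $\partial A^{(i)}$ lie in the compact family $\{\partial A'\triangle D:A'\in I_{j_1},\ D\in\mathcal D_r\}$. A subsequence therefore converges to $\partial A^*$ for some finite $A^*$. For every $s$, there is an $A'\in I_{j_s}$ with $\rho(\partial A^*,\partial A')\le\eta_{j_s}$. For large $s$, the choice of $\eta_{j_s}$ forces $A'=A^*$. Thus $A^*$ belongs to infinitely many bands, contrary to (a). By Theorem 2, the input is informative.

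The trees without an infinite branch do not form a Borel set [12, Theorem 27.1]. The last assertion follows from this fact, (i) and (iii). ■

The sequence $q_n$ in Theorem 1 depends on the law of the input. No data-driven choice, and no other algorithm, removes this dependence. The proof is a diagonal argument of the kind used in [1], [17].

*Theorem 4:* No single estimate is consistent in probability for all binary outputs of all informative inputs that are uniform on $[0,1]$.

*Proof:* Let the $Y_t$ be iid fair signs. For each level $j\ge1$, let the addresses $a_t^j$ be iid and uniform on $\{0,1\}^{b_j}$. Let $S_t^j:\{0,1\}^{b_j}\to\{-1,1\}$ be a stationary random table, redrawn uniformly with probability $p_j>0$ at each instant. All these processes are independent. Identifying signs with bits, let the binary expansion of $U_t$ be

$$a_t^1,\ Y_tS_t^1(a_t^1),\ a_t^2,\ Y_tS_t^2(a_t^2),\ \ldots$$

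The joint process is ergodic. The variable $U_t$ is uniform and independent of $Y_t$, so $m=0$.

Whenever the addresses at some level are distinct at a given set of instants, the corresponding sign digits are conditionally iid and fair, given the addresses, the outputs and all other levels. If $\sum2^{-b_j}<\infty$ and $t\ne0$, then almost surely $a_0^j\neq a_t^j$ for all large $j$. Hence $(U_0,U_t)$ has a density, and the input is informative by Corollary 2.

Define model $(j,s)$ by keeping the levels below $j$, freezing the $j$-th table at $s$, and replacing all later digits by iid fair bits. Its input is again uniform and ergodic and has two-dimensional densities. Now $Y_t$ is a function of $U_t$, so $\|m\|_1=1$. This model depends only on $s$, $b_1,\ldots,b_j$ and $p_1,\ldots,p_{j-1}$.

Suppose that $m_n$ is consistent in all cases, and start with $b_1=1$. At stage $j$, choose $n_j>n_{j-1}$ such that $P\{\|m_{n_j}\|_1>1/2\}\ge3/4$ in each of the finitely many models $(j,s)$. Then put $p_j=1/(8n_j)$, and choose $b_{j+1}$ with $n_j^22^{-b_{j+1}}\le2^{-j-3}$.

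In the resulting full model, with probability at least $3/4$, the $j$-th table is not redrawn and no address above level $j$ repeats during the first $n_j$ instants. The law of this sample is therefore within $1/4$, in total variation, of the uniform mixture of the models $(j,s)$. Thus $P\{\|m_{n_j}\|_1>1/2\}\ge1/2$ for all $j$, although $m=0$. ■

## VII. Final Remarks

For a given ergodic input with a marginal density, either the nearest neighbor algorithm with suitable $k_n$ recovers the regression function of every jointly ergodic integrable output, or no algorithm does so even for binary outputs. Which case occurs is decided by the two-dimensional distributions of the input.

The sequence $q_n$ comes from a compactness argument, and we give no bound on it. We do not know whether every informative input is strongly informative. Finally, our results concern the regression function. For a Hammerstein system with a dependent input, solving (1) for the characteristic is a further step, which is not examined here.

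## Appendix A

A function on the path space is called *polynomial* if it is a finite sum of terms $g(u)y_{t_1}\cdots y_{t_r}$, $r\ge0$, where $g$ is a bounded Borel function of the input path. Both $H(I,n)$ and $G_n$ are polynomial.

*Lemma 1:* (i) The set $\mathcal J$ is compact and metrizable in the weak topology, and $E_Q\Phi$ is continuous on $\mathcal J$ for every polynomial $\Phi$.

(ii) Given countably many polynomial functions, almost every input path $u$ has the following property. For any $y^{(n)}\in[-1,1]^{\mathbb Z}$, every subsequence of the empirical laws

$$Q_n=\frac1n\sum_{t=1}^n\delta_{T^t(u,y^{(n)})}$$

has a further subsequence converging weakly to some $Q\in\mathcal J$. Along it, $\int\Phi\,dQ_n\to E_Q\Phi$ for each of the given functions.

*Proof:* The input marginal is fixed and $[-1,1]^{\mathbb Z}$ is compact, so $\mathcal J$ is tight. It is also closed. Approximate each coefficient $g$ by a bounded continuous $g'$, in $L_1$ of the input law. The mean of the corresponding term changes by at most $E|g-g'|$, uniformly on $\mathcal J$. This proves (i).

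For almost every $u$, the input marginals of $Q_n$ converge weakly to the input law. The $Q_n$ are then tight, and their limit points are stationary and belong to $\mathcal J$. For almost every $u$, the ergodic theorem also holds for all functions $|g-g'|$ in a countable system of approximations. The argument of (i) now gives (ii). ■

*Lemma 2:* If $X_{K,n}\to0$ almost surely as $n\to\infty$ for every $K$, then there are nonrandom integers $K_n\to\infty$ such that $\max_{K\le K_n}|X_{K,n}|\to0$ almost surely.

*Proof:* Choose $N_1<N_2<\cdots$ with

$$P\Big\{\sup_{n\ge N_j}\max_{K\le j}|X_{K,n}|>1/j\Big\}\le2^{-j}.$$

Put $K_n=j$ for $N_j\le n<N_{j+1}$, and apply the Borel–Cantelli lemma. ■

*Lemma 3:* Let $\mathcal C\subset\mathcal J$ be compact. If $h$ is the pointwise limit on $\mathcal C$ of continuous functions $g_s$, then some sequence $K_n$ is admissible for all $Q\in\mathcal C$.

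*Proof:* Put

$$x_{K,n}=\sup_{Q\in\mathcal C}\Big[h([K],n;Q)-\sup_{s\ge K}g_s(Q)\Big]^+.$$

Let $Q_n\to Q$ in $\mathcal C$ along some subsequence. By (4), (5) and continuity,

$$\limsup h([K],n;Q_n)\le\inf_Lh([K],L;Q)\le h(Q)\le\sup_{s\ge K}g_s(Q)\le\liminf\sup_{s\ge K}g_s(Q_n).$$

By compactness, $x_{K,n}\to0$ for each $K$. Choose $K_n\to\infty$ with $x_{K_n,n}\to0$. Since $\sup_{s\ge K_n}g_s(Q)\to h(Q)$, condition (7) follows. ■

The next lemma is a standard form of Baire's theorem.

*Lemma 4:* If a bounded function $h$ on a compact metric space is not a pointwise limit of continuous functions, then there are a nonempty closed set $\mathcal C$ and numbers $a<b$ such that $\{h<a\}$ and $\{h>b\}$ are both dense in $\mathcal C$.

*Proof:* By Baire's theorem [12, Section 24], the restriction of $h$ to some nonempty closed set $F$ has no continuity point. Thus $F$ is covered by the closed sets $\overline{F\cap\{h<a\}}\cap\overline{F\cap\{h>b\}}$ with rational $a<b$. One of them has nonempty interior relative to $F$. Take for $\mathcal C$ the closure of this interior. ■

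## Appendix B

For $0<a<1$, let $B_a(u)$ be the largest closed ball centered at $u$ with $\mu$-measure $a$. Let $\mu_n$ be the empirical measure of $U_1,\ldots,U_n$. We use two known facts. By Stone's covering lemma [9, Lemma 6.2], there is a constant $\gamma$, depending only on $d$, such that

$$\mu\{u:x\in B_a(u)\}\le\gamma a\quad\text{for all }x.\tag{20}$$

Weak convergence to a law with a density is uniform over convex Borel sets [18]. By the ergodic theorem, therefore,

$$\beta_n=\sup_{\text{balls }B}|\mu_n(B)-\mu(B)|\to0\quad\text{almost surely}.$$

*Lemma 5:* Suppose that $K_n\to\infty$ and that $\|\widetilde m_n-m\|_2\to0$ in probability for all outputs bounded by one. Then there is a sequence $q_n\to\infty$, depending only on $\{K_n\}$, the basis and the input law, such that (10) implies $\|\widehat m_n-m\|_p\to0$ in probability whenever $1\le p<\infty$ and $E|Y_0|^p<\infty$. The same holds with almost sure convergence in both places.

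*Proof:* Put $\kappa_a(u,x)=a^{-1}\mathbb 1(x\in B_a(u))$ and $S_ag(u)=\int\kappa_a(u,x)g(x)\mu(dx)$. By (20), $\|S_ag\|_1\le\gamma\|g\|_1$. For bounded continuous $g$, we have $S_ag\to g$ on the support of $\mu$ as $a\to0$. By approximation, $\|S_ag-g\|_1\to0$ for every $g\in L_1(\mu)$.

Let $\Pi_K$ be the projection onto the span of $e_1,\ldots,e_K$. Applying it in the variable $x$, define the bounded function

$$r_{a,K}(x)=\int|\kappa_a(u,x)-\Pi_K\kappa_a(u,x)|\,\mu(du).$$

Its mean under $\mu$ tends to zero as $K\to\infty$. For integers $q\ge2$, consider the grid $\mathcal A_q=\{i/q^2:q\le i<q^2\}$. Choose $K(q)\ge q$ so that $\int r_{a,K(q)}d\mu\le1/q$ for all $a\in\mathcal A_q$. By the ergodic theorem and Lemma 2, there are $q_n\to\infty$ such that $K(q_n)\le K_n$ for large $n$ and

$$q_n\beta_n+\max_{a\in\mathcal A_{q_n}}\int r_{a,K(q_n)}\,d\mu_n\to0\quad\text{almost surely}.\tag{21}$$

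Assume (10) and take $n$ large. Write $k=k_n$, $q=q_n$, $K=K(q)$, and let $a$ be the largest point of $\mathcal A_q$ not exceeding $k/n$.

Let first $|Y_t|\le1$, and put $\overline m(u)=n^{-1}\sum_{t=1}^nY_t\kappa_a(u,U_t)$. Of the two sets formed by the $k$ nearest neighbors of $u$ and by the observations in $B_a(u)$, one contains the other. Their sizes differ by at most $n(\beta_n+q^{-2})$. Since $a\ge1/q$, this gives

$$\sup_u|\widehat m_n(u)-\overline m(u)|\le q\beta_n+2/q.$$

Replacing $\kappa_a$ by $\Pi_K\kappa_a$ in the definition of $\overline m$ produces $S_a\Pi_K\widetilde m_n$. Consequently,

$$\begin{aligned}\|\widehat m_n-m\|_1\le{}&q\beta_n+\frac2q+\int r_{a,K}\,d\mu_n+\gamma\|\widetilde m_n-m\|_2\\&+\gamma\|\Pi_Km-m\|_2+\|S_am-m\|_1 .\end{aligned}$$

All terms tend to zero in the required sense. By scaling and boundedness, the assertion follows for every bounded output and every finite $p$.

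Now let $E|Y_0|^p<\infty$. By (21), almost surely $\beta_n\le k/n$ for all large $n$. The $k$ nearest neighbors of every $u$ then lie in $B_{2k/n}(u)$. Jensen's inequality and (20) give

$$\|\widehat m_n\|_p^p\le\frac{2\gamma}n\sum_{t=1}^n|Y_t|^p.\tag{22}$$

Split $Y_t$ into $Y_t\mathbb 1(|Y_t|\le M)$ and the remainder. The first part has already been treated. By (22), the ergodic theorem and Jensen's inequality, the upper limit of the $L_p$ error due to the remainder is almost surely at most

$$\big(1+(2\gamma)^{1/p}\big)\big(E|Y_0|^p\mathbb 1(|Y_0|>M)\big)^{1/p}.$$

Letting $M\to\infty$ completes the proof. ■
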